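# Saddle-Point Escape in Muon: General Landscapes, Heavy Tails and the Sharp Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Long, Gu and Xie stated that Muon leaves a saddle point in dimension-free time when the gradient is an incoherent low-rank signal plus sub-Gaussian noise. We prove an escape theorem for arbitrary strict saddles of smooth objectives. It needs no rank, incoherence or spectral-gap condition, only two moments of the noise, and it certifies a decrease of the loss. It covers the five-step Newton–Schulz algorithm with any fixed momentum, and the exact polar update on tall matrices.

We then show that Muon reaches approximate second-order stationary points in $\tilde O(\varepsilon^{-4})$ steps, for $\varepsilon$ above a floor that vanishes with the width. For given spectral-norm constants, this bound depends on the width $d$ only through logarithms. One logarithm is unavoidable. On a rank-one saddle, escape takes $(\frac12+o(1))\log d/\log\Lambda_+$ steps for an explicit growth factor $\Lambda_+$, and our general upper bound attains this leading constant.

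## 1 Introduction

Muon [2, 3] updates a weight matrix along an approximately orthogonalized momentum buffer. Its first-order convergence theory is well developed, but a small gradient does not distinguish a minimum from a saddle. Near a saddle the buffer consists mostly of noise. The update is a nonlinear function of that noise, and momentum correlates successive updates. The escape theorems for SGD therefore do not apply.

Long, Gu and Xie [1] study this problem under a low-rank, incoherent signal and sub-Gaussian noise. Their main theorem [1, Theorem 2] describes two phases. For learning rate $\eta$ and curvature $-\lambda$, the buffer first locks onto the signal in time $(\eta\lambda)^{-1}$ times a logarithm that does not grow with the width. The iterate then leaves a Frobenius ball in $O(1)$ steps. Heavy-tailed noise is left open. Leaving a ball also does not show progress, since noise alone can cause it. We measure escape by the loss.

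**Our Contributions.**

**(1) Escape from general strict saddles (Theorems 1 and 2).** Muon lowers the loss at a strict saddle within $O(\log d/(\eta\lambda))$ steps, in the noise scaling of [1]. The Hessian may have any rank and may include positive and flat directions. The noise may be heteroskedastic, skewed and heavy-tailed.

**(2) A global second-order guarantee (Theorem 3).** Most iterates of a single constant-step run are approximate second-order stationary points. To our knowledge this is the first such guarantee for Muon.

**(3) The exact dimension dependence (Theorem 4).** We determine the escape time from a rank-one saddle to leading order. This shows that Theorem 2 is sharp, and that a strictly dimension-free bound is false for motion along the unstable direction.

## 2 Related Work

**Saddle Escape with Stochastic Gradients.** Second-order guarantees are known for perturbed and stochastic gradient descent [4–8], heavy-ball momentum [9], adaptive preconditioning [10] and perturbed normalized gradient descent [11]. We take two ideas from Jin et al. [5, 6]: a run that makes no progress stays localized, and two coupled runs cannot both stay localized near a saddle. Our non-degeneracy condition plays the role of the dispersive noise of Fang, Lin and Zhang [7]. They obtain $\tilde O(\varepsilon^{-3.5})$ for SGD under Euclidean assumptions, and we claim no separation from SGD.

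**Muon under Noise.** First-order results for the practical iteration include [12], and [13] shows that Muon can fail to converge. Xie [14] and Chen et al. [15] show that, under isotropic Gaussian noise, the mean polar update is a scaled gradient step to first order. Their remainders depend on the dimension. Theorem 1 develops this idea with width-uniform constants and non-Gaussian noise. Saddle-to-saddle dynamics in matrix factorization are studied in [16, 17]. None of these works gives an escape time for the stochastic iteration on a general objective. The closest work is [1], and we use none of its results.

**Logarithmic Exit Times.** Logarithmic exit from a hyperbolic point under small noise goes back to Kifer [18]. An $\Omega(\log d)$ oracle lower bound for strict saddles appears in [19]. Theorem 4 is a law of Kifer's type, with $d^{-1/2}$ as the noise level.

## 3 Theoretical Results

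We state the guarantees in Section 3.1 and outline the proofs in Section 3.2. Complete proofs are in the appendices.

### 3.1 Main Theoretical Guarantees

Matrices are $m\times n$ and $d=\max(m,n)$. We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Linear maps on matrices carry the norm induced by $\|\cdot\|$.

Let $p$ be the fifth iterate of $x\mapsto ax-4.7750x^3+2.0315x^5$, where $a=3.4445$. It acts on matrices through their singular values. The five-step map is $\Phi(Y)=p(Y/\|Y\|)$, with $\Phi(0)=0$.

**Algorithm 1 (Muon, as in [1, 3]).** With $\mu\in[0,1)$ and $\alpha=0.2\eta\sqrt d$,
$$B_t=\mu B_{t-1}+\nabla f(W_t)+E_t,\qquad W_{t+1}=W_t-\alpha\Phi(B_t).$$
The buffer is filled before the first move: $B_{-k}=0$ and $W_t=W_0$ for $t\le0$. The logarithmic length $k$ is given below.

**Assumption 1 (Geometry and Noise).** The objective is $C^2$ and satisfies
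$$|\nabla^2f(W)[X,Y]|\le L\|X\|_{op}\|Y\|_{op},\qquad \|\nabla^2f(W)-\nabla^2f(W')\|\le\rho\|W-W'\|_{op}.$$
The $E_t$ are independent copies of a centered matrix $E$ with $\nu^2:=\mathbb E\|E\|_{op}^2<\infty$. Let $Z$ denote a matrix with independent standard Gaussian entries. One of the following holds, and defines the scales $\sigma$ and $\omega$.

- **(N)** $\Phi$ is the five-step map, $E$ has independent entries, and $\omega^2=\mathbb E\|E\|^2$. For some $0<\sigma\le\nu$, we have $d_{TV}(E,E+V)\le\|V\|/\sigma$ for every fixed $V$.
- **(G)** $\Phi$ is the five-step map, $E=\sigma Z$, and $\omega^2=\mathbb E\|E\|^2$.
- **(P)** $\Phi$ is the exact polar factor, $m\ge3n$, and $E=\sigma Z+E'$. The matrix $E'$ is independent of $Z$, and its law is invariant under sign changes of rows. Here $\omega=\sigma\sqrt m$ and $\nu\le K\omega$.

Put $K=1$ in (N) and (G). Throughout, $C$ denotes a constant depending only on $\mu$ and $K$, whose value may change.

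**Parameters.** Let $\gamma=\alpha/\omega$ be the effective step size. Fix $0<\lambda\le L$, $R>0$ and $\delta\in(0,1)$. Take $\iota\ge1$ and $k$ with
$$\iota\ge\log\Big(d+\frac1{\gamma\lambda}+\frac{LR}{\sigma}+\frac{\|\nabla f(W_0)\|}{\nu}\Big),\qquad k=\Big\lceil\frac{4\iota}{1-\mu}\Big\rceil .$$
For a sufficiently small $c=c(\mu,K,\delta)>0$, we require
$$R\le c\min\Big\{\frac{\lambda}{\rho\iota},\frac\omega L\Big\},\qquad \gamma\le\frac c{\iota^3}\min\Big\{\frac\lambda{L^2},\frac{\lambda^2R^2}{L\nu^2}\Big\},\tag{1}$$
$$\frac\nu\omega\le\frac c\iota\min\Big\{\frac\lambda L,\frac{\lambda R}\nu\Big\}\ \text{ in (N)},\qquad\iota\le cd\ \text{ in (G) and (P)}.\tag{2}$$

**Remark 1 (Scope of the Assumptions).** Consider (N) for square matrices.

- Suppose the entry variances average to order $1/d$, as in [1], and the fourth moments are $O(d^{-2})$. Then $\nu=O(1)$ by [20] and (F1) below, while $\omega\asymp\sqrt d$ and $\gamma\asymp\eta$. So (2) holds at large width, and (1) restricts $\eta$ by a polylogarithmic factor.
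- For i.i.d. entries with any moment of order above two, truncation shows that $\nu/\omega$ decays polynomially in $d$. This covers Student-$t$ entries with three degrees of freedom.
- Only $\log(1/\sigma)$ enters, so an inverse-polynomially small Gaussian component suffices. Some non-degeneracy is necessary: on $f=-\lambda W_{11}^2/2$, noise with a zero first row never moves $W_{11}$ from zero.

Low-rank models are a special case. If $f(W)=F(U^\top WV)$ with $U,V$ having $r$ orthonormal columns, then $L$ and $\rho$ depend only on $F$ and $r$.

Let $r(Y)=\|Y\|$ for the five-step map and $r(Y)=\sigma_{\min}(Y)$ for the polar factor. Since $\Phi$ is scale invariant, we may divide $f$ and $E$ by $\omega$ without changing the iterates.

**Theorem 1 (Width-Uniform Mean Response).** *Suppose Assumption 1, (1) and (2) hold, and rescale so that $\omega=1$. Let $\zeta=\nu$ in (N) and $\zeta=0$ otherwise. Put*
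$$N=\sum_{j<k}\mu^jE_j,\qquad q=\sup_S\mathbb P\big(r(S+N)<\tfrac1{10}\big),\qquad b=\zeta\nu+\sqrt d\,q .$$
*Then $q\le e^{-4\iota}$, and the following hold.*

*(a) $\|\mathbb E\Phi(N)\|\le Cb$, and $\mathbb E\langle V,\Phi(N)\rangle^2\le C\nu^2$ whenever $\|V\|=1$.*

*(b) There is a self-adjoint $A$ with $I/C\preceq A\preceq CI$ and $\|\mathbb E[D\Phi(N)\mathbf 1_{r(N)\ge1/10}]-A\|\le C\zeta$. In (N), $A=a^5\sqrt{1-\mu^2}\,I$.*

*(c) For every $S$, $\langle S,\mathbb E\Phi(S+N)\rangle\ge\psi(S)/C-Cb^2$, where $\psi(S)=\|S\|\min\{1,\|S\|\}$.*

**Definition 1 (Descent Time).** For $h>0$, let $\tau(h)=\inf\{t\ge0:f(W_t)\le f(W_0)-h\}$.

**Theorem 2 (Escape with Certified Descent).** *Suppose Assumption 1, (1) and (2) hold. Let $\|\nabla f(W_0)\|\le LR$ and $\lambda_{\min}(\nabla^2f(W_0))\le-\lambda$. With probability at least $1-\delta$,*
$$\tau\Big(\frac{\lambda R^2}{C\iota}\Big)\le T:=\Big\lceil\frac{C_1\iota}{\gamma\lambda}\Big\rceil,\qquad C_1=C_1(\mu,K).$$
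*In (N), suppose the smallest eigenvalue equals $-\lambda$, with unit eigenmatrix $\mathbf e$. Then $T$ may be replaced in this bound by*
$$k+1+\frac{\log\big(2+C\delta^{-2}LRT\|\mathbf e\|_*/\sigma\big)}{\log(1+\kappa\gamma\lambda)},\qquad\kappa=a^5\sqrt{\frac{1+\mu}{1-\mu}}.\tag{3}$$

**Theorem 3 (Second-Order Stationarity).** *Suppose Assumption 1, (1) and (2) hold. Let $\Delta<\infty$ satisfy $\Delta\ge\max\{f(W_0)-\inf f,\lambda R^2\}$, and let $M\ge\Delta\iota^2/(c\gamma\lambda^2R^2)$. For $t$ uniform on $\{0,\dots,M-1\}$, with probability at least $1-\delta$,*
$$\|\nabla f(W_t)\|\le\lambda R/\iota\qquad\text{and}\qquad\nabla^2f(W_t)\succeq-\lambda I .$$

In particular, let $\varepsilon\le\min\{L^2/\rho,\rho\omega^2/L^2\}$. Take $\lambda=\sqrt{\rho\varepsilon}$, $R=c\lambda/(\rho\iota)$, and the largest $\gamma$ allowed by (1). Provided (2) holds, Muon finds an $(\varepsilon,\sqrt{\rho\varepsilon})$-second-order stationary point in
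$$\tilde O\Big(\frac{\Delta L\nu^2}{\varepsilon^4}+\frac{\Delta L^2}{\rho^{1/2}\varepsilon^{5/2}}\Big)$$
steps, for fixed $\mu,K,\delta$. Only the operator norm of the noise appears. For fixed $L$ and $\rho$, condition (2) allows $\varepsilon$ down to $\tilde O(d^{-1/2})$ in the first example of Remark 1, and down to $e^{-\Omega(d)}$ in (G) and (P).

**Theorem 4 (The Sharp Escape Law).** *Let $m=n=d$, $W_0=0$ and $f(W)=-\frac\lambda2(u^\top Wv)^2$ for unit vectors $u,v$. Run the five-step algorithm with i.i.d. $\mathcal N(0,1/d)$ noise entries and $\mu^k\le1/d$. Fix $\lambda$ and $\mu$, and let $d^{-o(1)}\le\eta\le O(1)$. Let $\Lambda_+$ be the larger root of*
$$z^2-(1+\mu+h\lambda)z+\mu=0,\qquad h=0.2\,\eta\,a^5\sqrt{1-\mu^2}.$$
*For a level $R_d$ with $|\log R_d|=o(\log d)$, put $\tau_d=\tau(\lambda R_d^2/2)$. Then, as $d\to\infty$,*
$$\frac{\tau_d\log\Lambda_+}{\log d}\to\frac12\quad\text{in probability.}$$
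*Moreover, with probability tending to one, every step before $\tau_d$ has a component orthogonal to $uv^\top$ of Frobenius norm at least $\eta\sqrt d/C$.*

**Remark 2 (Sharpness and Comparison).** In this example $L=\lambda$, $\rho=0$ and $\sigma=d^{-1/2}$. Take $R=1$, $\eta=(\log d)^{-4}$ and $\iota=2\log d$. Then (1) and (2) hold for large $d$. Both (3) and the true descent time are $(\frac12+o(1))\log d/(\kappa\gamma\lambda)$, so (3) has the optimal leading constant.

With flat $u,v$, the example is rank-one, incoherent and Gaussian, as in [1]. At fixed $\eta$, the iterate leaves any fixed Frobenius ball in one step, because of transverse noise. Moving a unit distance along the unstable direction takes order $\log d$ steps. At no time before then is the motion confined to a ray.

### 3.2 Technical Overview

**Response Without Locking.** The signal need not produce an outlying singular value. Theorem 1 shows that it shifts the mean update in a descent direction even when it is far below the noise.

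**Decoupling the Momentum.** We split the buffer into the last $k$ noise terms, a signal determined $k$ steps earlier, and a small remainder. The fluctuations then form $k$ interleaved martingales. Measuring them in operator norm costs only $\log d$.

**Many Tilted Copies.** We compare runs whose noise differs by small constant shifts. Their laws are close in total variation, but any two that stay near the saddle separate exponentially. So at most one can be stuck, and the probability of being stuck is small. The argument uses only the mean Jacobian, so the polynomial need not be monotone.

## 4 Limitations and Open Problems

**Noise Model.** The noise is additive and independent of the iterate. Relative to [1], we add global smoothness, a non-degeneracy condition and a logarithmic warm-up, and our bounds hold in probability. State-dependent noise and infinite variance remain open.

**Constants and Step Size.** The constants depend on the Newton–Schulz polynomial and are not optimized. In (N) the width must be large enough for $p$ to be nearly linear on the noise spectrum. The proofs for (G) and (P) do not use this. Theorems 2 and 3 need a polylogarithmic restriction on the step size, while Theorem 4 allows constant steps.

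**Square Polar Updates.** On square matrices the exact polar factor jumps across $\{\det=0\}$. Our coupling does not cover that case.

## 5 Conclusion

Muon escapes strict saddles without low rank, incoherence, subspace locking or light tails, and it reaches approximate second-order stationary points. The escape time grows logarithmically with the width, and the constant in front of that logarithm is explicit.

## Appendix A. Proof of Theorem 1: The Mean Response

In Appendices A and B we take $\omega=1$. Then $\gamma=\alpha$ and $e^{-\iota/2}\le d^{-1/2}\le\nu\le K$. The constant $c$ is chosen last. Since $e^{-\iota}\le\alpha\lambda\le c$, taking $c$ small also makes $\iota$ large.

### A.1 Standard Inequalities and Calculus of the Update

**(F1)** If the $X_i$ are independent real variables and $F$ is convex and 1-Lipschitz, then $\operatorname{Var}F(X)\le4\mathbb E\max_iX_i^2$. Indeed, the Efron–Stein inequality [21] and convexity bound the variance by $\mathbb E\sum_i(\partial_iF(X))^2(X_i-X_i')^2$, where $X'$ is an independent copy.

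**(F2)** A standard Gaussian $m'\times n$ matrix has $\sigma_{\min}\ge\sqrt{m'}-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$ [22].

**(F3)** Independent centered matrices satisfy $\mathbb E\max_j\|\sum_{i\le j}X_i\|_{op}^2\le C\log(2d)\sum_i\mathbb E\|X_i\|_{op}^2$. This is the matrix Khintchine inequality [23] combined with symmetrization and Doob's inequality.

**(F4)** A sum of $j$ Hilbert-space martingale differences, each of norm at most $\beta$, has norm at least $x$ with probability at most $2e^{-x^2/(2j\beta^2)}$ [24].

Write $p(X)=a^5X+Q(X)$. Here $Q$ is a fixed linear combination of the terms $(XX^\top)^jX$ with $j\ge1$. For $\|X\|,\|X'\|\le1$, bound one factor of each product in Frobenius norm and the others in operator norm. This gives
$$\|Q(X)\|+\|DQ(X)\|\le C\|X\|_{op}^2,\qquad\|Q(X)-Q(X')\|\le C\|X-X'\|_{op}.\tag{4}$$
Also $3.4445-4.775^2/(4\cdot2.0315)>0.6$, so
$$p(x)\ge0.6^5x\qquad(x\ge0).\tag{5}$$

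**Lemma 1 (Regularity).** *We have $\|\Phi(Y')\|_{op}\le C$ for all $Y'$. If $r(Y)>0$, then*
$$\|\Phi(Y)\|_{op}\le\frac{C\|Y\|_{op}}{r(Y)},\qquad\|\Phi(Y)-\Phi(Y')\|\le\frac{C\|Y-Y'\|}{r(Y)},\qquad\|D^j\Phi(Y)\|\le\frac C{r(Y)^j}\quad(j=1,2).$$

*Proof.* On the Frobenius unit ball, $\|p(X)\|_{op}\le C\|X\|_{op}$, and the first two derivatives of $p$ are bounded by submultiplicativity. Composing with $Y\mapsto Y/\|Y\|$ proves the five-step case.

For the polar factor the operator-norm bounds are immediate. The Lipschitz bound is classical (see [25]); here is a short proof. Write $Y=OP$ with $O=\Phi(Y)$, and let $O'=\Phi(Y')$. Since $\langle O'-O,Y'\rangle\ge0$ and $O'^\top O'\preceq I$,
$$\langle O-O',Y-Y'\rangle\ge\langle O-O',OP\rangle\ge\tfrac12\operatorname{tr}\big((O-O')^\top(O-O')P\big)\ge\tfrac12r(Y)\|O-O'\|^2 .$$

For the derivatives, use $\Phi(Y)=\frac2\pi\int_0^\infty YG_s\,ds$ with $G_s=(Y^\top Y+s^2I)^{-1}$. Put $\beta^2=r(Y)^2+s^2$. The blocks $G_s$, $YG_s$ and $YG_sY^\top$ have operator norms at most $\beta^{-2}$, $\beta^{-1}$ and $1$. We have
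$$DG_s[V]=-G_sV^\top(YG_s)-(YG_s)^\top VG_s .$$
So differentiating any block gives products of $V$, the same blocks and their transposes, with one more factor $\beta^{-1}$ in the bound. Hence $\|D^j(YG_s)\|\le C\beta^{-1-j}$. Integrate over $s$. ∎

### A.2 The Three Noise Classes

Call $N$ *good* if $r(N)\ge1/10$, and let $\varphi(S)=\mathbb E\Phi(S+N)$. Note that $\mathbb E\|N\|_{op}^2\le C\nu^2$.

**Reduction of (c).** Suppose that $q\le e^{-4\iota}$, (a) and (b) are known. By (1), $\lambda R/\iota\ge\sqrt{\alpha L}\,\nu\ge e^{-\iota}$. Together with (2), this gives
$$b\le2c\lambda R/\iota\le2c.\tag{6}$$
For $\|S\|\le1/20$, apply Taylor's formula when $N$ is good, and the bound $\|\Phi\|\le C\sqrt d$ otherwise. This gives
$$\|\varphi(S)-AS\|\le C(b+\zeta\|S\|+\|S\|^2).$$
So there is $c_1=c_1(\mu,K)>0$ with
$$\langle S,\varphi(S)\rangle\ge\|S\|^2/C-Cb\|S\|\qquad(\|S\|\le c_1).\tag{7}$$
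This implies (c) for $\|S\|\le c_1$. It therefore remains to prove the bound on $q$, (a), (b), and
$$\langle S,\varphi(S)\rangle\ge\|S\|/C\qquad(\|S\|\ge c_1).\tag{8}$$

**Case (N).** Here $\nu\le c/\iota$. For fixed $S$, put $Y=S+N$, $X=Y/\|Y\|$ and $\bar n^2=\mathbb E\|Y\|^2=\|S\|^2+\frac{1-\mu^{2k}}{1-\mu^2}$. The first bound below follows from (F1), and the second is an identity:
$$\mathbb E(\|Y\|-\bar n)^2\le2\operatorname{Var}\|Y\|\le C\nu^2,\qquad X-\frac S{\bar n}=X\Big(1-\frac{\|Y\|}{\bar n}\Big)+\frac N{\bar n}.\tag{9}$$

*The bound on $q$.* Let $\tilde N=N-N'$ for an independent copy $N'$, so that $\mathbb E\|\tilde N\|^2\ge2$. By (F1) and Chebyshev's inequality, with probability at least $1/2$ both $\|\tilde N\|\ge1$ and $\max|\tilde N_{ij}|\le C\nu$. Hence $\sum_{ij}\min\{\tilde N_{ij}^2,C^2\nu^2\}$ has mean at least $1/2$. Chernoff's bound gives
$$\mathbb P(\|S+N\|<\tfrac14)^2\le\mathbb P(\|\tilde N\|^2<\tfrac14)\le e^{-1/(C\nu^2)}\le e^{-8\iota}.$$

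*Part (a).* Take $S=0$ and $\|V\|=1$. Independence of the entries gives $\mathbb E\langle V,N\rangle^2\le C\nu^2$. Splitting on whether $N$ is good, and using $q\le\nu^2$, we get
$$\mathbb E\langle V,X\rangle^2+\mathbb E\|X\|_{op}^2\le C\nu^2 .\tag{10}$$
With (4), this proves the second claim of (a) and shows $\|\mathbb EQ(X)\|\le C\nu^2$. By (9), (10) and Cauchy–Schwarz, $|\mathbb E\langle V,X\rangle|\le C\nu^2$. This proves the first claim.

*Part (b).* We have $D\Phi(N)V=\|N\|^{-1}(a^5I+DQ(X))[V-\langle X,V\rangle X]$. When $N$ is good, this differs from $a^5V/\bar n$ by at most
$$C\big(|\|N\|-\bar n|+|\langle X,V\rangle|+\|X\|_{op}\big).$$
The expectation of this is at most $C\nu$. Since $q,\mu^{2k}\le\nu$, part (b) follows.

*Inequality (8).* By (9), $\|\mathbb EX-S/\bar n\|$ and $\mathbb E\|X-S/\bar n\|_{op}$ are at most $C\nu$. By (4), $\|\varphi(S)-p(S/\bar n)\|\le C\nu$. By (5), $\langle S,p(S/\bar n)\rangle\ge0.6^5\|S\|^2/\bar n$. Since $\nu\le c$, (8) follows.

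**Case (G).** Now $N$ has i.i.d. Gaussian entries of variance $s^2\asymp1/(mn)$. Anderson's inequality and the $\chi^2$ lower tail give $q\le e^{-mn/C}\le e^{-4\iota}$. Oddness gives $\varphi(0)=0$. The bound (10) holds as before, which proves (a).

Let $A=\mathbb E[D\Phi(N)\mathbf 1_{\rm good}]$. It commutes with signed permutations of rows and of columns, so it is scalar. Gaussian integration by parts, as in [14, 15], and (5) give
$$\frac{\mathbb E\operatorname{tr}D\Phi(N)}{mn}=\frac{\mathbb E\langle N,\Phi(N)\rangle}{\mathbb E\|N\|^2}\ge\frac1C .$$
The bad event contributes at most $C(q\,\mathbb E\|N\|^{-2})^{1/2}\le C\sqrt q$ to the left side. This and Lemma 1 prove (b).

For (8), write the SVD $Y=S+N=\sum_i\sigma_iu_iv_i^\top$ and put $\beta_i=u_i^\top Sv_i$. The law of $Y$ has density proportional to $\exp(\sum_i\sigma_i\beta_i/s^2)$ with respect to the law of $N$. The latter law is invariant under $u_i\mapsto-u_i$.

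Average over this flip and use $\beta_i\sinh(\sigma_i\beta_i/s^2)\ge0$. It follows that $\mathbb E[\phi\beta_i]\ge0$ for every bounded nonnegative function $\phi$ of the singular values. Take $\phi=p(\sigma_i/\|Y\|)-0.6^5\sigma_i/\|Y\|$ and sum over $i$:
$$\langle S,\varphi(S)\rangle\ge0.6^5\,\mathbb E\langle S,Y/\|Y\|\rangle\ge0.6^5\big(\|S\|^2/\bar n-Cs\|S\|\big).$$
The last step uses the identity in (9) and the Gaussian Poincaré bound $\operatorname{Var}\|Y\|\le s^2$. Since $d\ge1/c$, (8) follows.

**Case (P).** Write $N=\sigma Z+N''$, where $N''$ is independent of $Z$ and $\sigma=m^{-1/2}$. Fix $S$ and a unit vector $w\in\mathbb R^m$. Condition on $N''$ and project onto the orthogonal complement of $w$ and the columns of $S+N''$. This space has dimension at least $m-n-1$. Since $\sqrt{2/3}-\sqrt{1/3}>0.23$ and $m$ is large, (F2) gives
$$\mathbb P\big(\sigma_{\min}((I-ww^\top)(S+N))<\tfrac1{10}\big)\le e^{-m/200}\le e^{-4\iota}.\tag{11}$$
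In particular $q\le e^{-4\iota}$.

The law of $\Phi(N)$ is invariant under sign changes of rows, and its rows have norm at most one. Hence $\varphi(0)=0$ and $\mathbb E\langle V,\Phi(N)\rangle^2\le1\le\nu^2$. This is (a).

Let $A=\mathbb E[D\Phi(N)\mathbf 1_{\rm good}]$. It is self-adjoint, because $D\Phi$ is the Hessian of the nuclear norm. For a thin SVD $N=U_1\Sigma U_2^\top$ and $\tilde V=U_1^\top VU_2$, the standard formula for that Hessian is
$$\langle V,D\Phi(N)V\rangle=\sum_{i<j}\frac{(\tilde V_{ij}-\tilde V_{ji})^2}{\sigma_i+\sigma_j}+\|(I-U_1U_1^\top)VU_2\Sigma^{-1/2}\|^2\ge\frac{\|(I-U_1U_1^\top)V\|^2}{\|N\|_{op}}.$$

Fix a unit vector $w$. By (11) and Markov's inequality, with probability at least $1/2$ we have both $\|N\|_{op}\le C$ and $\sigma_{\min}((I-ww^\top)N)\ge1/10$. On this event $N$ is good, and for all $x\in\mathbb R^n$,
$$\|w-Nx\|^2\ge(1-w^\top Nx)^2+\|x\|^2/100\ge1/C .$$
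So $\|(I-U_1U_1^\top)w\|^2\ge1/C$ on this event. Applying this to each column of $V$ gives $A\succeq I/C$. Lemma 1 gives $A\preceq CI$, which proves (b).

Finally, $\Phi$ is a subgradient of the nuclear norm, so $t\mapsto\langle S,\varphi(tS)\rangle$ is nondecreasing. Thus (7), applied at norm $c_1$, implies (8). ∎

## Appendix B. Formal Lemmas and Proofs of Theorems 2 and 3

### B.1 Supporting Lemmas

Let $\mathcal F_t=\sigma(E_s:s\le t)$ and $g_t=\nabla f(W_t)$. For $t\ge0$, decompose $B_t=N_t+S_t+D_t$, where
$$N_t=\sum_{j<k}\mu^jE_{t-j},\qquad S_t=\sum_{j<k}\mu^jg_{t-k}+\mu^kB_{t-k},\qquad D_t=\sum_{j<k}\mu^j(g_{t-j}-g_{t-k}).$$
The signal $S_t$ is $\mathcal F_{t-k}$-measurable. The matrix $N_t$ is independent of $\mathcal F_{t-k}$ and has the law of $N$. Define
$$u_t=\|\Phi(B_t)\|_{op},\qquad U_t=\sum_{s=t-k}^{t-1}u_s,\qquad w_t=\frac{\|(1-\mu)S_t-g_{t-k}\|_*}{\alpha L},$$
$$V_t=\min\{1,\|S_t\|+\|D_t\|+\|g_t\|\},\qquad z_t=\|N_t\|_{op}+\mathbf 1_{r(N_t)<1/10}+w_t,$$
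with $u_s=0$ for $s<0$. Smoothness gives $\|g_{s+1}-g_s\|_*\le\alpha Lu_s$. Hence
$$\|D_t\|\le C\alpha LU_t\le C\alpha Lk\le Cc,\qquad\|g_t-(1-\mu)S_t\|_*\le\alpha L(U_t+w_t).\tag{12}$$

To bound $w_t$, put $s=t-k$. Then $(1-\mu)S_t-g_s=\mu^k((1-\mu)B_s-g_s)$, and
$$(1-\mu)B_s-g_s=(1-\mu)\sum_{j\ge0}\mu^j(g_{s-j}-g_s)-\mu^tg_0+(1-\mu)\sum_{j<t}\mu^jE_{s-j}.$$
The root mean square Frobenius norm of the right side is at most $C(\alpha L+\|g_0\|+\sqrt d\,\nu)\le Ce^\iota\nu$. Since $\sqrt d\,\mu^k/(\alpha L)\le e^{-2\iota}$, we get
$$\mathbb Ew_t^2\le\mathbb Ez_t^2\le C\nu^2.\tag{13}$$

**Lemma 2 (Pathwise Descent).** *There are $\mathcal F_t$-measurable variables $\xi_t$ with*
$$\mathbb E[\xi_t\mid\mathcal F_{t-k}]=0,\qquad\mathbb E[\xi_t^2\mid\mathcal F_{t-k}]\le C\|S_t\|^2(\nu^2+\|S_t\|^2),$$
*such that for every $M$, with sums over $0\le t<M$,*
$$\frac\alpha C\sum V_t^2\le f(W_0)-f(W_M)+\alpha\sum\xi_t+C\alpha Mb^2+C\alpha^2Lk\sum z_t^2.\tag{14}$$

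*Proof.* Let $\psi_t=\psi(S_t)$. Lemma 1 and (12) give $u_t\le C(z_t+\min\{1,\|S_t\|\}+\alpha LU_t)$. Now $\sum U_t^2\le k^2\sum u_t^2$ and $\alpha Lk\le Cc$. Squaring and summing, and then using (12) again, we obtain
$$\sum u_t^2\le C\sum(z_t^2+\psi_t),\qquad\sum V_t^2\le C\sum\psi_t+C(\alpha Lk)^2\sum z_t^2.\tag{15}$$

By Lemma 1, $\langle S_t,\Phi(B_t)\rangle\ge\Gamma_t-C\|S_t\|\|D_t\|$, where
$$\Gamma_t=\langle S_t,\Phi(S_t+N_t)\rangle-C\sqrt d\,\|S_t\|\mathbf 1_{r(S_t+N_t)<1/10}.$$
Set $\xi_t=(1-\mu)(\mathbb E[\Gamma_t\mid\mathcal F_{t-k}]-\Gamma_t)$. Its variance bound follows from Theorem 1(a), the Lipschitz bound at $N_t$, and $dq\le\nu^2$. Smoothness, (12) and Theorem 1(c) give
$$f(W_{t+1})-f(W_t)\le-\frac\alpha C\psi_t+\alpha\xi_t+C\alpha b^2+C\alpha\|S_t\|(b+\|D_t\|)+\alpha^2L(U_t+w_t+u_t)u_t .$$

For $0\le y\le\epsilon$ we have $\|S\|y\le\epsilon\psi(S)+y^2/\epsilon$. Apply this with $y=b+\|D_t\|\le Cc$ and a small $\epsilon=\epsilon(\mu,K)$, and sum over $t$. By (12) and (15),
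$$\alpha\sum\|D_t\|^2+\alpha^2L\sum(U_t+w_t+u_t)u_t\le C\alpha^2Lk\sum(z_t^2+\psi_t).$$
The $\psi_t$ terms are absorbed, because $\alpha Lk\le Cc$. This proves (14) with $\psi_t$ in place of $V_t^2$. The second part of (15) finishes the proof. ∎

Let $\Theta=c_2R^2/(\alpha T)$ for a small $c_2=c_2(\mu,K)$, so that $\Theta\asymp\lambda R^2/\iota$. Note that $k\le T/2$. For $t_0\ge0$, let $\mathcal C(t_0)$ be the event that, for all $t_0\le t\le t_0+T$,
$$r(N_t)\ge\tfrac1{10},\qquad\alpha w_t\le R,\qquad\alpha\Big\|\sum_{s=t_0}^{t-1}\Phi(N_s)\Big\|_{op}\le\frac R2 .$$

**Lemma 3 (Localization).** *We have $\mathbb P(\mathcal C(t_0))\ge1-Cc$. On $\mathcal C(t_0)$, suppose that $\|g_{t_0}\|\le LR$, that $t_0\le t\le t_0+T$, and that $\alpha\sum_{s=t_0}^{t-1}V_s^2\le\Theta$. Then*
$$\alpha\sum_{s=t_0}^{t-1}V_s\le R,\qquad\|W_t-W_{t_0}\|_{op}\le R .$$
*If also $t_0=0$ or $t\ge t_0+k$, then $\|S_t\|+\|D_t\|+\|g_t\|\le C_2LR\le1$, where $C_2=C_2(\mu)$.*

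*Proof.* By Theorem 1(a) and (6), $\alpha T\|\mathbb E\Phi(N)\|\le R/4$. Within each residue class modulo $k$, the $\Phi(N_s)$ are independent, and $\mathbb E\|\Phi(N_s)\|_{op}^2\le C\nu^2$. Apply (F3) to each class, add the $k$ bounds in $L^2$, and use (13). The failure probability is at most
$$(T+1)q+C\alpha^2\nu^2kT\iota/R^2\le Cc .$$

By Cauchy–Schwarz, $\alpha\sum V_s\le\sqrt{\alpha T\Theta}=\sqrt{c_2}R$. Lemma 1 gives $\|\Phi(B_s)-\Phi(N_s)\|_{op}\le CV_s$. So for small $c_2$, the iterates stay within distance $R$ of $W_{t_0}$ up to time $t$. Thus $\|g_s\|\le2LR$ for $t_0\le s\le t$. The last claim follows from the definition of $D_t$ and from $(1-\mu)\|S_t\|\le\|g_{t-k}\|+\alpha Lw_t$. ∎

Let $H=\nabla^2f(W_{t_0})$ and suppose $\lambda_{\min}(H)\le-\lambda$. Put $\bar A=A/(1-\mu)$ and $\Pi=I-\alpha\bar AH$. The map $\bar AH$ is similar to the self-adjoint map $\bar A^{1/2}H\bar A^{1/2}$. So the largest eigenvalue $\lambda_+$ of $-\bar AH$ lies in $[\lambda/C,CL]$. With a corresponding unit eigenmatrix $\mathbf e$ and $\Lambda=1+\alpha\lambda_+$, we have
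$$\Pi\mathbf e=\Lambda\mathbf e,\qquad\|\Pi^j\|\le C\Lambda^j .$$
Define
$$\ell=\lceil8/\delta\rceil,\qquad\theta=\frac\sigma{\ell^2LT},\qquad T'=\min\{j:\Lambda^j>2+4R\|\mathbf e\|_*/\theta\},\qquad T_*=k+T'.$$
Since $\|\mathbf e\|_*\le\sqrt d$, the threshold in $T'$ is at most $e^{3\iota}$ when $c$ is small. We fix $C_1$ so that this implies $T'\le T/2$. Then $T_*\le T$.

**Lemma 4 (Separation).** *Let $\mathcal S$ be the event that $\mathcal C(t_0)$ holds, $\|g_{t_0}\|\le LR$, $\lambda_{\min}(H)\le-\lambda$, and $\alpha\sum_{s=t_0}^{t_0+T_*-1}V_s^2\le\Theta$. Then $\mathbb P(\mathcal S)\le\delta/3$.*

*Proof.* Condition on $\mathcal F_{t_0}$. We may assume the gradient and Hessian conditions hold.

**Step 1: Tilted runs.** For $1\le i\le\ell$, let run $i$ use the noise $E_t+i\theta H\mathbf e$ at times $t_0+k\le t\le t_0+T$, and the original noise at other times. Let $\mathcal S_i$ be the event $\mathcal S$ evaluated on this noise sequence. The total variation bound in (N) also holds in (G) and (P), because of the Gaussian component. Therefore
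$$\mathbb P(\mathcal S_i)\ge\mathbb P(\mathcal S)-T\ell\theta L/\sigma=\mathbb P(\mathcal S)-1/\ell.\tag{16}$$

Relabel time so that $t_0+k$ becomes $0$. Fix $i<i'$ and put $\theta'=(i'-i)\theta$. Define
$$x_t=\mathbf e+\frac{W_t^{(i')}-W_t^{(i)}}{\theta'},\qquad y_t=\frac{B_t^{(i')}-B_t^{(i)}}{\theta'} .$$
Then $x_t=\mathbf e$ for $t\le0$, and $y_{-1}=0$.

**Step 2: A good event.** Using the unshifted noise, set $\hat J_s=D\Phi(N_s)\mathbf 1_{r(N_s)\ge1/10}$ and
$$\chi_s=(1-\mu)^{-1}(\hat J_s-\mathbb E\hat J_s)Hx_{s-k}\,\mathbf 1_{\|x_{s-k}\|\le2\Lambda^s}.$$
Within each residue class modulo $k$, these are martingale differences of norm at most $CL\Lambda^s$. Let $\mathcal G$ be the event that, for all $0\le t\le T'$ and all pairs $i<i'$, we have $r(N_t)\ge1/10$ and
$$\Big\|\alpha\Lambda^{-t}\sum_{0\le s<t}\Pi^{t-1-s}\chi_s\Big\|\le C\alpha L\sqrt{kT\iota}.\tag{17}$$
Apply (F4) for each time, class and pair. For a suitable $C$ in (17), this gives $\mathbb P(\mathcal G^c)\le Tq+2\ell^2kTe^{-6\iota}\le\delta/12$. By (1), the right side of (17) is at most $C\sqrt c$.

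**Step 3: Two stuck runs must separate.** Suppose $\mathcal G\cap\mathcal S_i\cap\mathcal S_{i'}$ occurs. Let $v_t$ be the larger of $\|B_t^{(i)}-N_t\|$ and $\|B_t^{(i')}-N_t\|$. The tilt changes $N_t$ by at most $C\sigma/T$. Lemma 3, applied to each run, gives
$$v_t\le C(LR+\sigma/T)\le\tfrac1{20},\qquad\alpha\sum_{t<T'}v_t\le2R+C\alpha\sigma\le3R .$$
Here we used $\alpha\sigma\le\alpha\nu\le cR$, which follows from (1).

Let $J_t$ be the average of $D\Phi$ on the segment joining the two buffers. Let $H_t$ be the average Hessian on the segment joining the two iterates. By Lemmas 1 and 3,
$$\|J_t\|\le C,\qquad\|J_t-\hat J_t\|\le Cv_t,\qquad\|H_t-H\|\le\rho R .$$
Subtracting the two recursions gives
$$y_t=\mu y_{t-1}+Hx_t+(H_t-H)(x_t-\mathbf e),\qquad x_{t+1}=x_t-\alpha J_ty_t .$$

We show by induction that $\|\Lambda^{-t}x_t-\mathbf e\|\le1/2$ for $0\le t\le T'$. Assume this holds before time $t$. For $0\le s<t$ we then have $\|x_s\|\le2\Lambda^s$, $\|y_s\|\le CL\Lambda^s$ and $\|x_{s+1}-x_s\|\le C\alpha L\Lambda^s$. Moreover,
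$$y_s-\frac{Hx_{s-k}}{1-\mu}=\sum_{j\ge0}\mu^jH(x_{s-j}-x_{s-k})-\frac{\mu^{s+1}H\mathbf e}{1-\mu}+\sum_{j\le s}\mu^j(H_{s-j}-H)(x_{s-j}-\mathbf e).$$
This has norm at most $C\Lambda^s(\alpha L^2k+L\mu^s+\rho R)$.

In $J_sy_s$, replace in turn $y_s$ by $Hx_{s-k}/(1-\mu)$, then $J_s$ by $\hat J_s$, then $\mathbb E\hat J_s$ by $A$, and finally $\bar AHx_{s-k}$ by $\bar AHx_s$. We obtain
$$\|J_sy_s-\bar AHx_s-\chi_s\|\le C\Lambda^s(\alpha L^2k+L\mu^s+\rho R+Lv_s+L\zeta).$$
Unroll $x_{s+1}=\Pi x_s-\alpha(J_sy_s-\bar AHx_s)$ and use (17):
$$\|\Lambda^{-t}x_t-\mathbf e\|\le C\sqrt c+C(\alpha^2L^2kT+\alpha L+\alpha T\rho R+LR+\alpha TL\zeta).$$
By (1) and (2), each term in the parentheses is at most $Cc$. This closes the induction.

It follows that $\langle x_{T'},\mathbf e\rangle\ge\Lambda^{T'}/2>1+2R\|\mathbf e\|_*/\theta$. But both iterates lie in the same operator-norm ball of radius $R$, so $\langle x_{T'},\mathbf e\rangle\le1+2R\|\mathbf e\|_*/\theta$. This is a contradiction.

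**Step 4: Counting.** On $\mathcal G$, at most one $\mathcal S_i$ occurs. Hence $\sum_i\mathbb P(\mathcal S_i)\le1+\ell\,\mathbb P(\mathcal G^c)$. By (16), $\mathbb P(\mathcal S)\le2/\ell+\delta/12\le\delta/3$. ∎

### B.2 Proofs of the Main Theorems

**Proof of Theorem 2.** Take $t_0=0$, and let $M$ be the first time with $\alpha\sum_{t<M}V_t^2>\Theta$. By Lemmas 3 and 4, with probability at least $1-\delta/3-Cc$, the event $\mathcal C(0)$ holds and $M\le T_*$. Define the $\mathcal F_{t-k}$-measurable indicator
$$I_t=\mathbf 1\Big\{\|S_t\|\le C_2LR,\ \ \alpha\sum_{0\le s\le t}\|S_s\|^2\le2\Theta\Big\}.$$
On the event above, $I_t=1$ for all $t<M$. This follows from Lemma 3 and $\alpha L^2R^2\le Cc\Theta$.

We bound the three error terms of (14). Doob's inequality in each residue class, together with (1), gives
$$\mathbb E\max_{j\le T}\Big(\alpha\sum_{t<j}I_t\xi_t\Big)^2\le4k\alpha^2\sum_{t<T}\mathbb EI_t\xi_t^2\le Ck\alpha\Theta(\nu^2+L^2R^2)\le Cc\Theta^2 .$$
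By (6), (13) and (1),
$$\alpha Tb^2+\alpha^2Lk\sum_{t<T}\mathbb Ez_t^2\le Cc\Theta .$$
By Markov's inequality, outside a further event of probability $\delta/3$, the three errors total at most $C(\sqrt c/\delta)\Theta$. For small $c$, inequality (14) at time $M$ then gives
$$f(W_0)-f(W_M)\ge\Theta/C\ge\lambda R^2/(C\iota).$$
Since $M\le T_*\le T$, the first claim follows. In (N) we have $\bar A=\kappa I$. If $\lambda_{\min}(H)=-\lambda$, then $\Lambda=1+\kappa\gamma\lambda$, and $T_*$ is at most (3). ∎

**Proof of Theorem 3.** Since $\Delta\ge\lambda R^2$, we have $M\ge T$. Take expectations in (14) at time $2M$:
$$\frac1M\sum_{t<2M}\mathbb EV_t^2\le C\Big(\frac\Delta{\alpha M}+b^2+\alpha Lk\nu^2\Big)\le Cc\Big(\frac{\lambda R}\iota\Big)^2 .$$
Let $t_0$ be uniform on $\{0,\dots,M-1\}$. Since $\lambda R/\iota<1$, Markov's inequality gives $\mathbb P(\|g_{t_0}\|>\lambda R/\iota)\le Cc$. It also gives
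$$\mathbb P\Big(\alpha\sum_{s=t_0}^{t_0+T-1}V_s^2>\Theta\Big)\le\frac{Cc\,\alpha T(\lambda R/\iota)^2}\Theta\le Cc .$$
Suppose neither of these events occurs and $\mathcal C(t_0)$ holds. Then $\lambda_{\min}(\nabla^2f(W_{t_0}))\le-\lambda$ implies the event $\mathcal S$ of Lemma 4. The total failure probability is therefore at most $\delta/3+Cc\le\delta$. ∎

## Appendix C. Proof of Theorem 4: The Sharp Escape Law

Let $x_t=u^\top W_tv$ and $\beta_t=u^\top B_tv$, so that $\tau_d=\min\{t:|x_t|\ge R_d\}$. Since $\Lambda_+\ge1+h\lambda$, the horizon $\bar T=\lceil\log d/\log\Lambda_+\rceil$ is $d^{o(1)}$.

**Step 1: A scalar recursion.** Write $B_t=Y_t+s_tuv^\top$, where $Y_t=\sum_{j<t+k}\mu^jE_{t-j}$. By Gaussian concentration and a union bound, with probability tending to one, for all $0\le t\le\bar T$,
$$\|Y_t\|_{op}\le C,\qquad\Big|\|Y_t\|^2-\frac d{1-\mu^2}\Big|\le d^{o(1)} .$$
Work on this event. For $t<\min(\tau_d,\bar T)$ we have $|s_t|\le\lambda R_d/(1-\mu)\le d^{o(1)}$. Hence
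$$\|B_t\|_{op}\le d^{o(1)},\qquad\frac{\alpha a^5}{\|B_t\|}=h\big(1+O(d^{-1+o(1)})\big).$$
Since $\|Q(X)\|_{op}\le C\|X\|_{op}^3$, we obtain
$$\beta_t=\mu\beta_{t-1}-\lambda x_t+u^\top E_tv,\qquad x_{t+1}=x_t-h\beta_t+O(d^{-1+o(1)}).$$

**Step 2: Gaussian comparison.** Let $\bar x_t$ solve this recursion without the error term, with the same noise and initial values. The transition matrix on $(x_t,\beta_{t-1})$ has bounded entries, trace $1+\mu+h\lambda$ and determinant $\mu$. Its eigenvalues are $\Lambda_+>1>\Lambda_-\ge0$, and its $j$-th power has norm $O((j+1)\Lambda_+^j)$. Therefore
$$|x_t-\bar x_t|\le d^{-1+o(1)}\Lambda_+^t\qquad(t\le\min(\tau_d,\bar T)).\tag{18}$$

The variable $\bar x_t$ is a centered Gaussian. The same matrix bound shows that its standard deviation is at most $d^{-1/2+o(1)}\Lambda_+^t$. For $t\ge1$, the coefficient of $u^\top E_0v$ in $\bar x_t$ has modulus
$$h\,\frac{\Lambda_+^t-\Lambda_-^t}{\Lambda_+-\Lambda_-}\ge h\Lambda_+^{t-1}.$$
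So the standard deviation is also at least $d^{-1/2-o(1)}\Lambda_+^t$.

**Step 3: The two bounds.** Fix $0<\epsilon<1/4$. By a Gaussian union bound, with probability tending to one, $|\bar x_t|\le d^{-\epsilon+o(1)}$ for all $t\le(\frac12-\epsilon)\log d/\log\Lambda_+$. By (18), $\tau_d$ exceeds all these times.

Now take $t=\lceil(\frac12+\epsilon)\log d/\log\Lambda_+\rceil$. With probability tending to one, $|\bar x_t|\ge d^{\epsilon/2}$. If $\tau_d>t$, then (18) would give $|x_t|\ge d^{\epsilon/2}-o(1)>R_d$, a contradiction. This proves the limit.

Finally, (5) gives $\|\Phi(B_t)\|\ge0.6^5$, while Step 1 gives $|u^\top\Phi(B_t)v|\le d^{-1/2+o(1)}$ for $t<\tau_d$. Multiplying by $\alpha=0.2\eta\sqrt d$ proves the claim about the transverse component. ∎
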